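# Sharp Error Bounds for the Point-Mass Reduction of Six-Degree-of-Freedom Entry Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how closely an entry vehicle with bounded moments can fly the trajectories of its point-mass model. The aerodynamic coefficients depend only on the angles of attack and sideslip, and each net moment is bounded by a large number $\mu$. Suppose that the drag polar is concave and is attained along a smooth curve of attitudes. Then every point-mass trajectory in a compact flight envelope, including those with convexified controls, is followed by a rigid-body trajectory with error $O(\mu^{-1})$ in position, in terminal velocity, and in speed limits such as the heating limit. Attitude and moment constraints hold exactly, and the point-mass control is only assumed measurable. For an arbitrary polar, the error in position and terminal velocity is $O(\mu^{-1/3})$. These bounds assume a free initial attitude. In the concave case, prescribing an attitude strictly inside its limits adds $O(\mu^{-1/2})$ times the initial air density. For vehicles with two equal principal inertias or with a rate limit, both rates are sharp in the worst case: no lifting vehicle improves on $\mu^{-1}$, and no vehicle with a nonconcave polar improves on $\mu^{-1/3}$. The Human-Mars vehicle model of Pei, Wan, Dai, and Rea belongs to the concave class.

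## I. INTRODUCTION

Entry trajectories are usually planned with a three-degree-of-freedom (3-DoF) point-mass model, and a separate controller produces the commanded attitude [1], [2]. Convex methods go further and replace the circle of available lift vectors by a disk [3]. Such plans may require instantaneous bank reversals, or a force that no attitude produces. Pei, Wan, Dai, and Rea [4] therefore optimize translation and rotation together, with the three net moments as controls. Their 6-DoF problem is a nonconvex program with about three thousand variables on 31 nodes. Recent work treats 6-DoF entry with learned convex models [5].

This raises a basic question. How much does the point-mass model overstate what the rigid body can do, and which property of the vehicle decides the answer?

Existing theory gives partial answers. Singular perturbation methods separate slow and fast flight variables by expanding about a given reduced solution [6]. Geometric analysis of coupled attitude and trajectory problems finds singular arcs and chattering [7], so a simple control structure cannot be presumed. The relaxation theorem [8] gives convergence to convexified trajectories without a rate. Rounding methods have first-order error in the grid size [9], including under dwell-time constraints [10]. An attitude change takes time of order $\mu^{-1/2}$. Rounding on a grid of size $h$ and then smoothing therefore gives an error of order $h+\mu^{-1/2}/h$, which is at best $\mu^{-1/4}$. Second-order estimates are known for commuting systems with convex control sets [11], but they allow the control to jump. We know of no earlier sharp uniform rate for the rigid body.

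The contributions of this article are as follows. The aerodynamic coefficients are those of an arbitrary Mach-independent vehicle, and $\mu$ is large.

1. For a concave polar attained along a smooth attitude curve, every point-mass trajectory in a compact envelope is realized with error $O(\mu^{-1})$ from a free initial attitude (Theorem V.2). The constant does not depend on the number of bank reversals or on which speed limits are active.
2. For any polar, position and terminal velocity are realized with error $O(\mu^{-1/3})$ (Theorem V.3).
3. Matching lower bounds hold for lifting vehicles with two equal principal inertias or a rate limit (Theorem V.6). For such vehicles, if the polar is attained along a smooth attitude curve, the worst-case error has order $\mu^{-1}$ when the polar is concave and $\mu^{-1/3}$ when it is not.

The main step is Lemma V.1. Under concavity, an attitude change of bounded acceleration can reproduce the mean force of an ideal transition *exactly*, even on the boundary of the convexified force set. Reversal errors therefore do not accumulate.

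Several ingredients have classical origins. Producing a mean force by rolling is familiar from fixed-trim guidance [12] and, abstractly, from convex integration [13]. We use the comparison of caps with Macbeath regions [14], and the connectedness of caps known as the two-piece property [15]. Exact averaging along paths is related to the designs of [16]. The error analysis uses a Goh-type change of variables [17] in a parallel frame [18]. The balance behind the exponent $1/3$ is the one in [19]. The bang–bang and convergence statements of [4] are not used.

Section II fixes notation, and Section III formulates the two models. Section IV converts the problem into averaging conditions on short cells. Section V gives the construction and the error bounds. Section VI treats the vehicle of [4], and Section VII concludes. The longer proofs are in the appendices.

## II. PRELIMINARIES AND NOTATION

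### A. Rotations

All quantities are nondimensional. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and we write $w=(w_1,w_\perp)$ with $w_\perp\in\mathbb R^2$. The cross-product matrix of $w$ is $w^\times$. Define

$$Z=e_1^\times,\qquad A(w)=we_1^T-e_1w^T .$$

Direct multiplication gives

$$[A(p),A(w)]=(p_2w_3-p_3w_2)Z. \tag{1}$$

Attitudes are written as rotation matrices; unit quaternions would serve equally well.

### B. Maneuvers and Constants

A *maneuver* is a path $q:[0,1]\to SO(3)$ with Lipschitz derivative and $q'(0)=q'(1)=0$. Its *size* is $\operatorname{ess\,sup}|q''|$, which also bounds $|q'|$. Maneuvers can be reversed, rescaled, and concatenated.

The letters $C,c$ denote positive constants that may change between occurrences. They depend on the vehicle, the environment, and the envelope and speed limits of Section III-C. They do not depend on $\mu$ or on the control being approximated.

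## III. PROBLEM FORMULATION

### A. Rigid-Body Dynamics

Let $r$ and $v$ be position and velocity in the planet-fixed frame. Put $V=|v|$ and $e=v/V$. The attitude $R$ maps body coordinates to this frame. A *rigid-body trajectory* satisfies

$$\dot r=v,\qquad \dot v=g(r,v)+\kappa(r)V^2RF(n),\qquad n=R^Te\in\mathcal N, \tag{2a}$$

$$\dot R=R\omega^\times-\Omega^\times R,\qquad J\dot\omega+\omega\times J\omega=M,\qquad |M|_\infty\le\mu. \tag{2b}$$

Here $\Omega$ is the planetary rotation, $J$ is the inertia matrix, and $M$ is the net moment. The smooth function $g$ contains the gravitational, centrifugal, and Coriolis terms. The smooth function $\kappa\ge0$ is air density times reference area over twice the mass.

The wind direction $n$ encodes the angles of attack and sideslip $(\alpha,\beta)$. Their limits define a compact set $\mathcal N\subset S^2$. The force coefficient $F:\mathcal N\to\mathbb R^3$ is Lipschitz.

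A *velocity frame* is a rotation $E$ with $Ee_1=e$. The relative attitude $q=E^TR$ belongs to

$$Q=\{q\in SO(3):q^Te_1\in\mathcal N\},$$

and

$$RF(n)=E\Phi(q),\qquad \Phi(q):=qF(q^Te_1).$$

Banking replaces $q$ by $\exp(\sigma Z)q$. It preserves $Q$ and rotates $\Phi(q)$ about $e_1$. The following assumption holds throughout.

**Assumption III.1.** Any two points of $Q$ are joined by a maneuver in $Q$ of uniformly bounded size.

For box limits on $(\alpha,\beta)$, including a single trim point, this follows by interpolating $\alpha$, $\beta$, and the bank angle.

### B. Point-Mass Dynamics and the Drag Polar

A *point-mass trajectory* satisfies

$$\dot r=v,\qquad \dot v=g(r,v)+\kappa(r)V^2Eu,\qquad u\in\mathcal U:=\operatorname{conv}\Phi(Q), \tag{3}$$

with measurable $u$. The choice of velocity frame is immaterial because $\mathcal U$ is invariant under banking. This class includes all ordinary 3-DoF trajectories, for which $u\in\Phi(Q)$. It also includes the translational part of every rigid-body trajectory.

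The drag and lateral force coefficients are

$$D(n)=-F(n)\cdot n,\qquad L(n)=|F(n)+D(n)n| .$$

Thus $\Phi_1=-D$ and $|\Phi_\perp|=L$. On the interval $I=D(\mathcal N)$, define the *drag polar*

$$\Lambda(d)=\max\{L(n):n\in\mathcal N,\ D(n)=d\}.$$

If $\widehat\Lambda$ is its least concave majorant, then

$$\mathcal U=\{(-d,y):d\in I,\ |y|\le\widehat\Lambda(d)\}.$$

**Definition III.2.** The polar is *traced* if there is a $C^2$ curve $q_*:[0,1]\to Q$ with

$$\Phi(q_*(\xi))=(-d(\xi),\Lambda(d(\xi)),0),$$

where $d(\cdot)$ is nondecreasing and maps onto $I$.

A fixed-trim vehicle has a one-point polar, which is concave and traced.

### C. Mission Constraints and the Reduction Error

Fix a compact set $\mathcal K\subset\{r\ne0,\ v\ne0\}$ and times $0<T_0\le T_1$. A *reference* is a point-mass trajectory in $\mathcal K$ of duration $T\in[T_0,T_1]$. Tildes denote a rigid-body trajectory on $[0,T]$ with the same initial position and velocity. The *reduction error* is

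$$\Gamma(\mu)=\sup_{\text{references}}\ \inf_{\text{rigid-body trajectories}}\ \max_{0\le t\le T}|\tilde r(t)-r(t)|,$$

where the initial attitude and angular velocity are free.

A *speed limit* has the form $V\le b(r)$ or $V\ge b(r)$, with $b$ smooth and positive. Heating-rate and dynamic-pressure limits have this form. So does a load limit that is imposed for all admissible attitudes.

The mission of [4], with its path constraints written as speed limits, is

$$\min V(t_f)\quad\text{subject to}\quad |r(t_f)|=R_f,\quad V\le b(r), \tag{4}$$

with prescribed initial state and free final time. Let $\mathcal V_6(\mu)$ and $\mathcal V_3$ be its infima under (2) and (3). Always $\mathcal V_3\le\mathcal V_6(\mu)$.

## IV. PROBLEM CONVERSION INTO CELLWISE AVERAGING CONDITIONS

### A. Arc-Length Dynamics

Let $s\in[0,S]$ be arc length, and put $\ell=\ln V$ and $x=(r,t,\ell,E)$. Equation (3) becomes

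$$r'=Ee_1,\quad t'=1/V,\quad \ell'=\kappa u_1+\bar g_1(x),\quad E'=E\big[A(\kappa u+\bar g(x))+\vartheta Z\big], \tag{5}$$

where $\bar g=E^Tg/V^2$. The *twist* $\vartheta$ only selects the velocity frame, so any twist yields a trajectory of (3). References are represented with $\vartheta=0$. Their lengths $S$ are bounded above and away from zero.

In (5), drag and lift commute, and by (1) the commutator of two lift directions is a pure twist. These two facts allow a second-order estimate.

### B. Averaging Conditions

Let $h=S/N$ with $N\ge4$, and put $s_k=kh$. Given $m_0,\dots,m_N\in\mathcal U$, consider the following conditions on a function $\tilde u:[0,S]\to\mathcal U$, for each $0\le k<N$:

$$\frac1h\int_{s_k}^{s_{k+1}}\tilde u\,ds=\frac{m_k+m_{k+1}}2,\qquad \int_{s_k}^{s_{k+1}}\Big(s-s_k-\frac h2\Big)\tilde u\,ds=0, \tag{6}$$

$$\tilde u_1\text{ lies between }(m_k)_1\text{ and }(m_{k+1})_1\text{ on }[s_k,s_{k+1}]. \tag{7}$$

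**Lemma IV.1.** For every measurable $u:[0,S]\to\mathcal U$ there are local averages $m_0,\dots,m_N\in\mathcal U$ of $u$ with the following properties. Write $U(s)=\int_0^su$, $\tilde U(s)=\int_0^s\tilde u$, and $w=\tilde U-U$.

(a) If (6) holds, then

$$w(S)=0,\qquad |w(s)|\le Ch,\qquad \Big|\int_0^sw\Big|\le Ch^2. \tag{8}$$

(b) If (7) also holds, then for each $s$ there is a probability measure $\pi_s$ on $[s-3h,s+3h]\cap[0,S]$ with mean $s$ such that $\tilde U_1(s)=\int U_1\,d\pi_s$.

*Proof.* See Appendix A. ∎

**Proposition IV.2.** Take a reference and a function $\tilde u$ satisfying (6) for the averages of Lemma IV.1. Let $q:[0,S]\to Q$ have Lipschitz derivative, with $q'(S)=0$, $|q'|\le K/\tau$, and $|q''|\le K/\tau^2$, where $\tau\le1$. Put

$$\eta=\int_0^S\kappa(r(s))\,|\Phi(q(s))-\tilde u(s)|\,ds,\qquad \varepsilon=h^2+\eta .$$

If $\varepsilon$ is sufficiently small, there is a solution of (2), apart from the moment bound, with $R(0)=E(0)q(0)$, $|\omega|\le C/\tau$, $|M|\le C/\tau^2$, and

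$$\max_t|\tilde r-r|+|\tilde v(T)-v(T)|\le C\varepsilon,\qquad \max_t|\tilde v-v|\le C(h+\eta). \tag{9}$$

If (7) also holds, then for every smooth positive $b$,

$$\min_t\frac V{b(r)}-C\varepsilon\ \le\ \frac{\tilde V}{b(\tilde r)}\ \le\ \max_t\frac V{b(r)}+C\varepsilon. \tag{10}$$

The constants may depend on $K$, and those in (10) on $b$.

*Proof.* See Appendix B. ∎

Estimate (10) is not a consequence of (9). The speed itself can differ from the reference by order $h$, yet a speed limit is exceeded only by order $\varepsilon$.

## V. ATTITUDE CONSTRUCTION AND ERROR ANALYSIS

### A. Framework of the Construction

Suppose that the polar is concave and traced. The *polar attitudes* are

$$q(\xi,\sigma)=\exp(\sigma Z)q_*(\xi).$$

For each $m\in\mathcal U$, choose a polar attitude $a(m)$ with the same drag as $m$. If $m_\perp\ne0$, choose its lateral force in the direction of $m_\perp$.

**Lemma V.1 (Exact transition).** Suppose that the polar is concave and traced. There is a constant $K$ such that, for all $m,m'\in\mathcal U$, some maneuver $q$ in $Q$ from $a(m)$ to $a(m')$ has size at most $K$ and satisfies

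$$\int_0^1\Phi(q)\,dt=\frac{m+m'}2,\qquad \int_0^1\Big(t-\frac12\Big)\Phi(q)\,dt=0. \tag{11}$$

Along this maneuver, $\Phi_1(q)$ stays between $m_1$ and $m_1'$.

*Proof.* See Appendix C. ∎

The essential point is that $K$ stays bounded as $m$ and $m'$ approach the boundary of $\mathcal U$. There the vehicle has no spare force with which to correct an error.

**Algorithm 1: Lifting a point-mass trajectory to six degrees of freedom**

*Input:* a reference, the bound $\mu$, and a sufficiently large constant $K_0$.

1. Choose $h=S/N$ between $K_0\mu^{-1/2}$ and $2K_0\mu^{-1/2}$.
2. Compute the averages $m_k$ of Lemma IV.1.
3. On each cell, use the rescaled maneuver of Lemma V.1 from $a(m_k)$ to $a(m_{k+1})$.
4. Integrate (5) with control $\Phi(q)$ and the twist (16), obtaining $\tilde E$.
5. Set $R=\tilde Eq$ and obtain $M$ from (2b).

*Output:* a rigid-body trajectory.

The cell problems in Step 3 are independent, and each imposes six scalar equations.

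### B. Upper Bounds

**Theorem V.2.** Let Assumption III.1 hold, and let the polar be concave and traced. There are $C$ and $\mu_0$ such that the following holds for every $\mu\ge\mu_0$ and every reference.

(a) Some rigid-body trajectory with the same initial position and velocity has $|\omega|\le\sqrt\mu$ and

$$\max_t|\tilde r-r|+|\tilde v(T)-v(T)|\le\frac C\mu,\qquad \max_t|\tilde v-v|\le\frac C{\sqrt\mu}.$$

(b) The same trajectory satisfies (10) with $\varepsilon=1/\mu$.

(c) Suppose that $R(0)$ and $\omega(0)$ are prescribed, with $n(0)$ in the interior of $\mathcal N$. Then (a) and (b) hold with $1/\mu$ replaced by

$$\varepsilon_\mu=\frac1\mu+\frac{\kappa(r(0))}{\sqrt\mu}.$$

In this case the constants also depend on $|\omega(0)|$ and on the distance from $n(0)$ to $\partial\mathcal N$.

*Proof.* The maneuvers in Step 3 join at rest. They give a profile $q$ with $|q'|\le K/h$ and $|q''|\le K/h^2$. By Lemma V.1, $\tilde u=\Phi(q)$ satisfies (6) and (7). Apply Proposition IV.2 with $\tau=h$ and $\eta=0$. For large $K_0$, it gives $|M|_\infty\le\mu$ and $|\omega|\le\sqrt\mu$. This proves (a) and (b).

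For (c), keep $\tilde u$ and change $q$ on the first cell only. Put $q_0=E(0)^TR(0)$. By (17), and because the twist vanishes at $s=0$, the prescribed $\omega(0)$ corresponds to $q'(0)=q_0\Xi$ for a bounded skew matrix $\Xi$. On $[0,h/2]$, use

$$q(s)=q_0\exp\big(s(1-s/h)\,\Xi\big).$$

This path comes to rest at $h/2$ and stays in $Q$ for small $h$. On $[h/2,h]$, move to $a(m_1)$ using Assumption III.1.

Since $\kappa\le\kappa(r(0))+Ch$ on this cell, $\eta\le Ch(\kappa(r(0))+h)$. Proposition IV.2 proves (c). ∎

**Theorem V.3.** Let Assumption III.1 hold, with no condition on the polar. For all sufficiently large $\mu$ and every reference, some rigid-body trajectory with the same initial position and velocity has $|\omega|\le\sqrt\mu$ and

$$\max_t|\tilde r-r|+|\tilde v(T)-v(T)|\le C\mu^{-1/3}.$$

*Proof.* Take a uniform grid of $[0,S]$ whose size $\tau$ is a large constant multiple of $\mu^{-1/2}$, up to a factor of two. Take $h=S/N$ comparable to $\tau^{1/3}$.

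By Carathéodory's theorem, $(m_k+m_{k+1})/2$ is a convex combination of four points of $\Phi(Q)$. Hold the corresponding attitudes for the corresponding fractions of the first half of cell $k$. Reflect this schedule in the second half. The resulting step function $q^\circ$ has at most $8N$ pieces, and $\tilde u=\Phi(q^\circ)$ satisfies (6).

On each $\tau$-interval where $q^\circ$ is not constant, join its endpoint values by a maneuver from Assumption III.1. Only $O(N)$ intervals are changed, so $\eta\le C\tau/h$. Proposition IV.2 gives the error $C(h^2+\tau/h)\le C\mu^{-1/3}$. ∎

**Corollary V.4.** Assume the hypotheses of Theorem V.2(c), and let $\mu$ be sufficiently large.

(a) For smooth $\varphi$ and $\psi$, the costs $\varphi(r(T),v(T))+\int_0^T\psi(r,v)\,dt$ of the reference and the rigid-body trajectory differ by at most $C\varepsilon_\mu$.

(b) Suppose that the reference ends on $|r|=R_f$ with radial speed at least $\nu>0$ in absolute value. Then some rigid-body trajectory ends exactly on that sphere, has terminal speed at most $V(T)+C\varepsilon_\mu$, and satisfies (10) with $\varepsilon=\varepsilon_\mu$.

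(c) Suppose that the point-mass version of (4) has an optimal reference that arrives transversally and satisfies $V<b(r)$ throughout. Then

$$0\le\mathcal V_6(\mu)-\mathcal V_3\le C\varepsilon_\mu .$$

If the speed limit is active instead, a terminal speed of at most $\mathcal V_3+C\varepsilon_\mu$ is achieved while exceeding the limit by at most $C\varepsilon_\mu$.

The constants may depend on $\varphi$, $\psi$, and $\nu$.

*Proof.* For (a), expand $\psi$ about the reference. The quadratic remainder is $O(1/\mu)$. The term linear in $\tilde v-v$ is $O(\varepsilon_\mu)$ after integration by parts, since its coefficient is Lipschitz.

For (b), the terminal radius has error $O(\varepsilon_\mu)$, and the radial speed stays above $\nu/2$ in absolute value near $T$. Stop or extend the trajectory by a time $O(\varepsilon_\mu)$, using the continuation in Appendix B. Part (c) follows from (b). ∎

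By (10), exact feasibility with an active limit is obtained from any reference as in (b) that keeps a relative margin $C\varepsilon_\mu$.

*Remark.* Suppose that drag and lateral force are multiplied by smooth positive factors $k_1(r,V)$ and $k_2(r,V)$. Use $ds=k_2V\,dt$, and choose $\ell(r,V)$ with $\partial_V\ell=k_2/(k_1V)$. The equations then have the form (5) with different smooth drift terms, which is all that Appendix B needs for (9). The position and velocity estimates therefore extend to this case. It includes fixed-trim vehicles with smooth positive Mach-dependent coefficients.

### C. Lower Bounds

A moment bound alone does not bound the angular velocity, so a lower bound must account for rapid spinning. We use either of the following conditions.

**(H)** Two principal moments of inertia are equal, or the rate limit $|\omega|\le\sqrt\mu$ is imposed.

**Lemma V.5.** Assume (H), and put $\tau=\mu^{-1/2}$. For each $\delta>0$ there is $c>0$ such that, for large $\mu$, every rigid-body trajectory defined on $[t_1,t_1+\tau]$ satisfies

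$$\operatorname{meas}\{t\in[t_1,t_1+\tau]:|R(t)-R(t_1)|\le\delta\}\ge c\tau .$$

*Proof.* See Appendix D. ∎

**Theorem V.6.** Assume (H). Fix an initial position and velocity with $\kappa(r(0))>0$ and $v(0)\ne0$, and a sufficiently small $T>0$. In each case below, there is a point-mass trajectory on $[0,T]$, independent of $\mu$, for which the stated bound holds for all large $\mu$. It holds for every rigid-body trajectory with that initial position and velocity, whatever its initial attitude and angular velocity.

(a) If $\Lambda\not\equiv0$, then $\max_t|\tilde r-r|\ge c\mu^{-1}$.

(b) If $\Lambda$ is not concave, then $\max_t|\tilde r-r|\ge c\mu^{-1/3}$.

*Proof.* See Appendix E. ∎

Combining the three theorems gives the dichotomy.

**Corollary V.7.** Let Assumption III.1 and (H) hold, and let $\Lambda\not\equiv0$. Suppose that $\mathcal K$ has an interior point where $\kappa>0$ and that $T_0$ is sufficiently small. Then, as $\mu\to\infty$,

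$$\Gamma(\mu)\asymp\begin{cases}\mu^{-1},&\text{if the polar is concave and traced},\\[2pt] \mu^{-1/3},&\text{if the polar is not concave}.\end{cases}$$

The slow rate is not an artifact of convexification. By Theorem V.3, the reference in Theorem V.6(b) is a uniform limit of ordinary 3-DoF trajectories. Hence, for each large $\mu$, an ordinary trajectory has at least half its error.

## VI. APPLICATION TO A HUMAN-MARS ENTRY VEHICLE

### A. Problem Settings

The inflatable decelerator in [4] has $|\alpha|,|\beta|\le20^\circ$ and two equal principal inertias. With $z=\sin\alpha$, its coefficients are

$$C_D=1.556-0.004114z-1.182z^2,\quad C_L=-0.003636-0.7813z,\quad C_Y=-0.7813\sin\beta .$$

Thus Assumption III.1 and (H) hold. The initial angles $\alpha=17^\circ$ and $\beta=-10^\circ$ are strictly inside their limits.

### B. Results

**Proposition VI.1.** The polar of this vehicle is concave and traced.

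*Proof.* Put $z_0=-0.004114/2.364$. Then

$$C_D=d_{\max}-1.182(z-z_0)^2,\qquad -C_L=k_0+0.7813(z-z_0),$$

where $k_0=0.003636+0.7813z_0>0$.

Since $z_0<0$, reflecting an admissible $z<z_0$ about $z_0$ gives another admissible value. It has the same drag and a larger $|C_L|$. Drag is independent of $\beta$. The polar is therefore attained at $\beta=20^\circ$ and $z_0\le z\le\sin20^\circ$, and

$$\Lambda(d)^2=(0.7813\sin20^\circ)^2+\Big(k_0+0.7813\sqrt{(d_{\max}-d)/1.182}\Big)^2 .$$

Expanding the square gives an affine function of $d$ plus a positive multiple of $\sqrt{d_{\max}-d}$. Hence $\Lambda^2$ is concave, and so is $\Lambda$.

Drag is monotone in $z$ on this branch. The lateral force never vanishes there, so a smooth bank angle aligns it with $e_2$. This gives $q_*$. ∎

Theorem V.2 and Corollary V.4 therefore apply to this vehicle, and its reduction error has order $\mu^{-1}$. If the quadratic term is deleted from $C_D$, then $\Lambda$ becomes the square root of a positive constant plus the square of a nonconstant affine function. That polar is strictly convex, and the error has order $\mu^{-1/3}$.

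Three limitations should be noted.

- The constants are not optimized. No quantitative claim is made for the particular moment bound of 10 N·m simulated in [4].
- The load limit of [4] depends on attitude through $|F|$, which ranges from about 1.44 to 1.58. It is covered here only in the conservative form that uses $\max|F|$.
- The lower bounds concern the worst reference. A particular mission may have a smaller gap.

## VII. CONCLUSION

For Mach-independent aerodynamics and large moment bounds, the shape of the drag polar governs the accuracy of the point-mass model. A concave, traced polar allows every 3-DoF plan in a compact envelope to be lifted to a 6-DoF trajectory with error $O(\mu^{-1})$, plus an initial term if the attitude is prescribed. Speed limits are preserved to the same order. Under (H), this rate is optimal for lifting vehicles, and a nonconcave polar has the exact rate $\mu^{-1/3}$. For a concave polar that is not traced, we obtain only the bounds between these two rates. That case and attitude-dependent load limits remain open.

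## APPENDIX A
## PROOF OF LEMMA IV.1

First replace $u$ by its mean on $[0,2h]$, and likewise on $[S-2h,S]$. This replaces the graph of $U$ there by chords. It preserves $U(S)$ and changes $U$ by $O(h)$ on a set of length $4h$. It therefore suffices to prove (8) for the modified function.

Let $\phi_k$ be the piecewise linear hat function at $s_k$, restricted to $[0,S]$. Define

$$m_k=\int\phi_ku\Big/\int\phi_k\ \in\mathcal U .$$

The modification gives $m_0=m_1$ and $m_{N-1}=m_N$. Let $\bar U_k$ be the mean of $U$ on $[s_k,s_{k+1}]$. Integration by parts gives

$$\tfrac h2m_0=\bar U_0,\qquad hm_k=\bar U_k-\bar U_{k-1}\quad(0<k<N),\qquad \tfrac h2m_N=U(S)-\bar U_{N-1}.$$

Summing the first condition in (6) now gives, for $0\le k<N$,

$$\tilde U(s_k)=\bar U_k-\tfrac h2m_k,\qquad \tilde U(s_{k+1})=\bar U_k+\tfrac h2m_{k+1}. \tag{12}$$

Thus $w(S)=0$ and $|w|\le Ch$.

The second condition in (6) says that the mean of $\tilde U$ on a cell equals the average of its endpoint values. By (12),

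$$\int_{s_k}^{s_{k+1}}w=\frac{h^2}4(m_{k+1}-m_k).$$

This telescopes, and an incomplete cell contributes $O(h^2)$. Part (a) follows.

For (b), consider first components only. By (12), $\tilde U(s_k)=(\bar U_{k-1}+\bar U_k)/2$ at interior nodes. Under (7), the graph of $\tilde U$ on cell $k$ lies in the parallelogram with side slopes $m_k,m_{k+1}$ that joins its endpoints. For $1\le k\le N-2$, the other two vertices lie over the midpoint of the cell, at heights

$$\bar U_k\qquad\text{and}\qquad(\bar U_{k-1}+\bar U_{k+1})/2 .$$

On the first and last cells, the parallelogram reduces to the segment joining the endpoints.

Every vertex is therefore a barycenter of points on the graph of the modified $U$, over cell $k$ and its neighbors. Each point of an inserted chord is a convex combination of two points of the original graph. All points used lie within $3h$ of $s$. Their weights define $\pi_s$. ∎

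## APPENDIX B
## PROOF OF PROPOSITION IV.2

Write (5) as $x'=\mathcal F(x,u,\vartheta)$, regarding $E$ as a $3\times3$ matrix. Call a function *negligible* if its integral over $[0,s]$ is $O(h^2)$, uniformly in $s$. By (8), $w$ is negligible. Integration by parts shows that a negligible function times a bounded, uniformly Lipschitz function is negligible. Smooth functions of the reference state are uniformly Lipschitz.

**Step 1: a corrected reference.** Write $\kappa=\kappa(r(s))$ and $W=\kappa A(w)$. Define

$$\hat x=\big(r,\ t,\ \ell+\kappa w_1,\ E\exp W\big). \tag{13}$$

For any smooth function $G$, the difference $G(\hat x)-G(x)$ is a Lipschitz matrix applied to $w$, plus $O(h^2)$. It is therefore negligible. Also, $\kappa'=\nabla\kappa\cdot Ee_1$ is Lipschitz.

It follows that the $r$ and $t$ components of $\hat x$ satisfy (5) up to negligible terms. The same holds for the $\ell$ component with control $\tilde u$, because

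$$\hat\ell'=\kappa\tilde u_1+\bar g_1(x)+\kappa'w_1 .$$

For the frame, use $W=O(h)$ and $W'=\kappa A(\tilde u-u)+\kappa'A(w)$. With $X=A(\kappa u+\bar g(x))$, expansion of the exponential gives

$$\hat E^T\hat E'=X+[X,W]+W'+\tfrac12[W',W]+O(h^2). \tag{14}$$

Apart from $O(h^2)$ terms, every term involving $w$ has a Lipschitz coefficient, except

$$\tfrac12\kappa^2[A(u+\tilde u),A(w)]=\vartheta_0Z .$$

The equality follows from (1), with

$$\vartheta_0=\tfrac12\kappa^2\big((u_2+\tilde u_2)w_3-(u_3+\tilde u_3)w_2\big)=O(h). \tag{15}$$

Extend $\vartheta_0$ by zero to negative arguments, and set

$$\vartheta(s)=\frac1h\int_{s-h}^s\vartheta_0 . \tag{16}$$

Then $\vartheta(0)=0$, $|\vartheta|\le Ch$, and $|\vartheta'|\le C$. Moreover, $\vartheta-\vartheta_0$ is negligible. Since $\hat E$ is uniformly Lipschitz, (14) shows that $\hat x'-\mathcal F(\hat x,\tilde u,\vartheta)$ is negligible.

**Step 2: the actual trajectory.** Solve $\tilde x'=\mathcal F(\tilde x,\Phi(q),\vartheta)$ with $\tilde x(0)=x(0)$. We have

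$$|\mathcal F(\hat x,\Phi(q),\vartheta)-\mathcal F(\hat x,\tilde u,\vartheta)|\le C\kappa|\Phi(q)-\tilde u| .$$

Gronwall's inequality, applied to the integral equations, gives

$$\max_s|\tilde x-\hat x|\le C\varepsilon .$$

For small $\varepsilon$, this estimate also keeps the solution in a fixed compact neighborhood of the reference, so it exists on $[0,S]$. Continue it slightly beyond $S$ by holding $q$ and $\vartheta$ constant.

By (13) and $w(S)=0$, estimates (9) hold at equal arc length. The two clocks differ by $O(\varepsilon)$, and positions and velocities are uniformly Lipschitz in time. Hence (9) also holds at equal time.

**Step 3: attitude and moments.** Put $R=\tilde Eq$. Then $R^T\tilde e=q^Te_1\in\mathcal N$, so (2a) holds. Define $\omega$ by

$$\omega^\times=\tilde V\big(q^T\tilde E^T\tilde E'q+q^Tq'\big)+R^T\Omega^\times R. \tag{17}$$

The function $\Phi(q)$ has Lipschitz constant $O(1/\tau)$, and $\vartheta$ has Lipschitz constant $O(1)$. Thus $\tilde E'$ is bounded and has Lipschitz constant $O(1/\tau)$. Equation (17) gives $|\omega|\le C/\tau$ and $|\dot\omega|\le C/\tau^2$. Consequently, $M=J\dot\omega+\omega\times J\omega$ satisfies $|M|\le C/\tau^2$.

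**Step 4: speed limits.** Put $y=\ell-\ln b(r)$. Along the reference, $y'$ equals $\kappa u_1$ plus a uniformly Lipschitz function. For $|\sigma-s|\le3h$, therefore,

$$y(\sigma)=y(s)+\kappa(r(s))\big(U_1(\sigma)-U_1(s)\big)+\lambda_s(\sigma-s)+O(h^2)$$

for some number $\lambda_s$. Integrate against $\pi_s$ from Lemma IV.1(b). The term with $\lambda_s$ vanishes, leaving

$$\int y\,d\pi_s=y(s)+\kappa w_1(s)+O(h^2)=\tilde\ell(s)-\ln b(\tilde r(s))+O(\varepsilon).$$

The left side lies between $\min y$ and $\max y$. Exponentiation proves (10). The continuation beyond $S$ lasts $O(\varepsilon)$ and changes only the constant. ∎

## APPENDIX C
## PROOF OF LEMMA V.1

Use only polar attitudes whose parameter $\xi$ lies between those of $a(m)$ and $a(m')$. Let $I'$ be their drag interval, and set

$$\mathcal C=\{(-d,y):d\in I',\ |y|\le\Lambda(d)\}.$$

This set is compact and convex, and it contains $m$ and $m'$. Every path constructed below has drag in $I'$. If $\mathcal C$ is a point, any maneuver among these attitudes proves the lemma. Otherwise its dimension $k$ is 1, 2, or 3.

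Say that an attitude $a$ has *weight* $\lambda$ in $u\in\mathcal C$ if

$$u=\lambda\Phi(a)+(1-\lambda)u'\quad\text{for some }u'\in\mathcal C .$$

It then also has every smaller weight. The attitude $a(m)$ has weight $1/2$ in $m$, since $2m-\Phi(a(m))$ lies in the same disk as $m$. Thus $a(m)$ and $a(m')$ both have weight $1/4$ in $(m+m')/2$.

For $u$ in the relative interior of $\mathcal C$, define the symmetric convex body

$$B_u=(\mathcal C-u)\cap(u-\mathcal C).$$

**Step 1: matching the mean.** *Let $u$ be in the relative interior, and let $a,a'$ have weight $1/16$ in $u$. Then some maneuver from $a$ to $a'$, of uniformly bounded size, has mean force $u$ and satisfies $\Phi(q)-u\in64B_u$.*

In the linear span of $\mathcal C-u$, consider the polar body

$$P=\{p:p\cdot(y-u)\le1\text{ for all }y\in\mathcal C\}.$$

Let $\bar p$ be its centroid, and put

$$f(y)=1-\bar p\cdot(y-u),\qquad \mathcal H=\{y\in\mathcal C:f(y)\le16\}.$$

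We use Minkowski's centroid inequality [20]: a nonnegative affine function on a $k$-dimensional convex body is at most $k+1$ times its value at the centroid. Applied to $p\mapsto1-p\cdot(y-u)$, it gives

$$0\le1-p\cdot(y-u)\le4f(y)\qquad(p\in P,\ y\in\mathcal C).$$

By the bipolar theorem, $B_u$ consists of the vectors $z$ in the span with $|p\cdot z|\le1$ for all $p\in P$. Also, $f\ge0$ on $\mathcal C$ and $f(u)=1$. Therefore

$$u+B_u\ \subset\ \mathcal H\ \subset\ u+64B_u,\qquad \Phi(a),\Phi(a')\in\mathcal H. \tag{18}$$

The cap $\mathcal H$ has two further properties.

(i) *Any two polar attitudes with forces in $\mathcal H$ are joined by three straight segments in $(\xi,\sigma)$, along which the force stays in $\mathcal H$.* Bank each attitude by the shorter route until its lateral force points along $\bar p_\perp$. If $\bar p_\perp=0$, use any common bank angle. This does not increase $f$. At the common bank angle, $f$ equals an affine function of $d$ minus $|\bar p_\perp|\Lambda(d)$, which is convex in $d$. Since $d(\xi)$ is monotone, moving between the two values of $\xi$ keeps $f\le16$. Each segment has length at most $\pi$.

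(ii) *Every point of $\mathcal H$ is a convex combination of two forces of polar attitudes that lie in $\mathcal H$.* In the disk of constant drag through that point, take the chord perpendicular to $\bar p_\perp$. The function $f$ is constant on this chord.

Choose $b_1,\dots,b_k\in B_u$ with maximal absolute determinant. By Cramer's rule, every vector of $B_u$ has coordinates of absolute value at most one in this basis. Hence

$$\tfrac13B_u\subset\operatorname{conv}\{\pm b_1,\dots,\pm b_k\}.$$

Apply (ii) to the points $u\pm b_i$. We obtain at most 12 polar attitudes, with forces in $\mathcal H$, whose forces have a convex hull containing $u+\frac13B_u$.

By (i), travel from $a$ through these attitudes to $a'$, using at most 39 segments. Traverse each from rest to rest with a fixed smooth profile, in equal times totaling $1/200$. The acceleration bound depends only on $q_*$.

The mean force $\bar u$ during travel belongs to $u+64B_u$. Therefore

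$$u''=u-\frac{\bar u-u}{199}\ \in\ u+\tfrac13B_u .$$

Distribute the remaining time $199/200$ as pauses at the selected attitudes, so that the mean force during the pauses is $u''$. The overall mean is $\bar u/200+199u''/200=u$. This proves Step 1.

**Step 2: matching the centered integral.** Let $u$ be in the relative interior, and let $a,a'$ have weight $1/8$ in $u$. Put $\theta=15/32$. On the middle interval $[\theta,1-\theta]$, which has length $1/16$, use the rescaled maneuver from Step 1. Its contribution to the centered integral is

$$z=\int_\theta^{1-\theta}\Big(t-\frac12\Big)(\Phi(q)-u)\,dt\ \in\ \frac{64}{4\cdot16^2}B_u=\frac1{16}B_u .$$

Put

$$\zeta=\frac z{\theta(1-\theta)}\in\frac{64}{255}B_u\subset\frac12B_u .$$

Since $u\pm\zeta=\frac12u+\frac12(u\pm2\zeta)$, both points are in the relative interior of $\mathcal C$. Both $a$ and $a'$ have weight $1/16$ in each of them.

On $[0,\theta]$, use a Step 1 maneuver from $a$ to itself with mean force $u+\zeta$, followed by its reverse. On $[1-\theta,1]$, do the same at $a'$ with mean force $u-\zeta$. Each loop is symmetric about the midpoint of its own interval.

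The overall mean is $u$, and the overall centered integral is

$$-\tfrac12\theta(1-\theta)\zeta+z-\tfrac12\theta(1-\theta)\zeta=0 .$$

The size remains bounded by a constant $K$ depending only on $q_*$.

**Step 3: boundary points.** Let $u=(m+m')/2$, and fix $u^\circ$ in the relative interior of $\mathcal C$. For $j\ge2$, the point

$$u_j=(1-1/j)u+u^\circ/j$$

is in the relative interior. Both $a(m)$ and $a(m')$ have weight $1/8$ in it. Step 2 gives maneuvers of size at most $K$ with mean force $u_j$ and zero centered integral. By Arzelà–Ascoli, a subsequence converges in $C^1$. Its limit has the same endpoints and size bound, has drag in $I'$, and satisfies (11). ∎

## APPENDIX D
## PROOF OF LEMMA V.5

Under the rate limit, $|R(t)-R(t_1)|\le C\sqrt\mu\,|t-t_1|$, which proves the claim.

Otherwise choose body axes with $J=\operatorname{diag}(J_1,J_2,J_2)$. Let $R_I=\exp(t\Omega^\times)R$ be the inertial attitude. Define

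$$H=R_IJ\omega,\qquad \gamma=(1-J_1/J_2)\omega_1 .$$

Euler's equations give

$$\dot R_I=J_2^{-1}H^\times R_I+\gamma R_IZ,\qquad |\dot H|+|\dot\gamma|\le C\mu .$$

Let $H_0$ and $\gamma_0$ be the values at $t_1$. The matrix

$$\exp(-\theta H_0^\times/J_2)\,R_I(t_1+\theta)\,\exp(-\theta\gamma_0Z)$$

has derivative of norm at most $C\mu\theta$. For $0\le\theta\le\theta_0\tau$, it follows that

$$\big|R_I(t_1+\theta)-\exp(\theta H_0^\times/J_2)R_I(t_1)\exp(\theta\gamma_0Z)\big|\le C\theta_0^2 .$$

This bound does not depend on the angular velocity.

The angles $(\theta|H_0|/J_2,\ \theta\gamma_0)$ lie on a two-dimensional torus. Divide it into $j^2$ closed squares of side $2\pi/j$. The preimage in $[0,\theta_0\tau]$ of some square is compact and has measure at least $\theta_0\tau/j^2$. Subtract its smallest element. This gives a subset of $[0,\theta_0\tau]$ of the same measure on which both angles are within $2\pi/j$ of zero.

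On this subset,

$$|R(t_1+\theta)-R(t_1)|\le C(\theta_0^2+1/j+\tau).$$

Choose $\theta_0\le1$ small, then $j$ and $\mu$ large. ∎

## APPENDIX E
## PROOF OF THEOREM V.6

Choose $T$ so small that all point-mass trajectories from the given initial state stay in a small ball on which $\kappa$ and $V$ are positive. This includes all rigid-body trajectories. Put $\tau=\mu^{-1/2}$ and $z=\tilde r-r$. Let $\varepsilon>0$ be any upper bound for $\max|z|$. We may assume that $\varepsilon$ is small.

Since $|\ddot z|\le C$, Taylor's formula on an interval of length $\sqrt\varepsilon$ gives

$$|\dot z|\le C\sqrt\varepsilon .$$

Let $E$ be the reference frame, and let $f=E^TRF(n)$ be the rigid-body force coefficient in that frame. Then

$$\ddot z=\kappa V^2E(f-u)+O(\sqrt\varepsilon).$$

Multiply by the Lipschitz matrix $E^T/(\kappa V^2)$ and integrate by parts. For every subinterval $[t',t'']$, this gives

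$$\Big|\int_{t'}^{t''}(f-u)\,dt\Big|\le C\sqrt\varepsilon. \tag{19}$$

Since $|\tilde e-e|\le C\sqrt\varepsilon$, we also have

$$f_1=-D(n)+O(\sqrt\varepsilon),\qquad |f_2|\le L(n)+O(\sqrt\varepsilon). \tag{20}$$

**Part (a).** Let $L_*=\Lambda(d)>0$ be the maximum of $\Lambda$. Use the reference control $u=(-d,L_*,0)$ before $T/2$ and $u=(-d,-L_*,0)$ afterward.

For a sufficiently large fixed $K$, (19) gives a time $t_1\in[T/2-K\sqrt\varepsilon,T/2]$ with $f_2(t_1)\ge0$. The functions $E$ and $\tilde e$ are uniformly Lipschitz. Lemma V.5, with a small fixed $\delta$, therefore gives $f_2\ge-L_*/2$ on a subset of $[t_1,t_1+\tau]$ of measure at least $c\tau$. By (20),

$$\int_{t_1}^{t_1+\tau}(f_2+L_*)\,dt\ge c\tau-C\tau\sqrt\varepsilon .$$

On the other hand,

$$\int_{t_1}^{t_1+\tau}(u_2+L_*)\,dt\le2L_*K\sqrt\varepsilon .$$

Now (19) gives $\tau\le C\sqrt\varepsilon$. Hence $\varepsilon\ge c/\mu$.

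**Part (b).** Choose $d_*$ with $\Lambda(d_*)<\widehat\Lambda(d_*)$. The two functions agree at the endpoints of $I$, so $d_*$ is interior. Let $p$ be a supergradient of $\widehat\Lambda$ at $d_*$, and define

$$\Delta(n)=\widehat\Lambda(d_*)+p\,(D(n)-d_*)-L(n)\ge0 .$$

This continuous function is positive on $\{D=d_*\}$. By compactness, there is $\rho>0$ such that

$$|D(n)-d_*|\le\rho\quad\Longrightarrow\quad\Delta(n)\ge\rho. \tag{21}$$

Use the constant reference control $u=(-d_*,\widehat\Lambda(d_*),0)$. The reference and its frame are smooth. We bound the integral of $\Delta$ from both sides.

*Upper bound.* Define

$$\Psi(t,v)=p\ln|v|+E(t)e_2\cdot\frac v{|v|},$$

$$G(t,r,v)=\partial_t\Psi+\nabla_v\Psi\cdot g+\kappa(r)|v|\big(\widehat\Lambda(d_*)-pd_*\big).$$

Along the reference, $\frac d{dt}\Psi=G$. Along the rigid-body trajectory, the aerodynamic contribution to $\frac d{dt}\Psi$ is at most $\kappa(\tilde r)\tilde V(-pD(n)+L(n))$. Thus

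$$\frac d{dt}\Psi(t,\tilde v)\le G(t,\tilde r,\tilde v)-\kappa(\tilde r)\tilde V\Delta(n).$$

Take a smooth $\chi\ge0$, compactly supported in $(0,T)$, with $\chi=1$ on $[T/4,3T/4]$. Subtract the reference identity, multiply by $\chi$, and integrate:

$$\int\chi\,\kappa(\tilde r)\tilde V\Delta\,dt\le\int\chi\,[G(t,\tilde r,\tilde v)-G(t,r,v)]\,dt+\int\dot\chi\,[\Psi(t,\tilde v)-\Psi(t,v)]\,dt .$$

Expand both brackets about the reference. Terms linear in $z$ are $O(\varepsilon)$. Terms linear in $\dot z$ are $O(\varepsilon)$ after integration by parts. The remainders are $O(|z|^2+|\dot z|^2)=O(\varepsilon)$. Therefore

$$\int_{T/4}^{3T/4}\Delta(n)\,dt\le C\varepsilon. \tag{22}$$

*Lower bound.* By (19) and (20), the integral of $D(n)-d_*$ over any subinterval is $O(\sqrt\varepsilon)$. For a sufficiently large fixed $K$, every interval of length $K\sqrt\varepsilon$ therefore contains a time $t_1$ with

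$$|D(n(t_1))-d_*|\le\rho/2 .$$

Otherwise, continuity would force $D(n)-d_*$ to keep one sign, and its integral would be too large.

By Lemma V.5 and (21), $\int_{t_1}^{t_1+\tau}\Delta\,dt\ge c\tau$. Divide $[T/4,3T/4]$ into disjoint blocks of length $K\sqrt\varepsilon+\tau$, discarding any remainder. Each block contributes at least $c\tau$. With (22), this gives

$$\varepsilon\ge\frac{c\tau}{\sqrt\varepsilon+\tau}.$$

If $\varepsilon\le\tau^{2/3}$, the denominator is at most $2\tau^{1/3}$. In every case, then, $\varepsilon\ge c\tau^{2/3}=c\mu^{-1/3}$. ∎
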